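\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_d}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\GD}{\mathrm{GD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{For How Long Can All ERMs Fail?\\ Tight Bounds Along the Learning Curve\\ in Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds in stochastic convex optimization usually pick the hard instance after the sample size is known. We ask how long one instance can stay hard as examples accumulate. We prove that all $\epsilon$-approximate empirical risk minimizers (ERMs) can overfit at $k\le m$ consecutive sample sizes starting from $m$ if and only if $\epsilon=O(1/(m\sqrt k))$. The accuracy $m^{-3/2}$ reached by Burla and Livni is therefore the exact threshold for failure that lasts from $m$ to $2m$. On the positive side, after a random number of examples is discarded, ERM on a $\lambda$-strongly convex loss has excess risk $O(1/\sqrt{\lambda m^{3/2}})$ in every dimension. For $\lambda\ll m^{-1/2}$ this improves on the stability bound $O(1/(\lambda m))$, and it is tight whenever it is nontrivial.

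Gradient Descent behaves differently. With $T$ small steps of size $\eta$, where $\eta T=m^\alpha$ and $1<\alpha<3/2$, its worst-case excess risk averaged over the sample sizes in $[m,2m)$ is $\Theta(1/\log m)$. It thus learns at most sample sizes long after its stability bound becomes vacuous. But it does so at a logarithmic rate, while regularized ERM with $\lambda=1/(\eta T)$ learns at a polynomial rate.
\end{abstract}

\section{Introduction}
How closely can a learner fit its training data before it is forced to overfit? Stochastic Convex Optimization (SCO) is a convenient model for this question. Every convex Lipschitz problem on the unit ball can be learned at a rate that does not depend on the dimension, and yet minimizing the empirical risk may fail \cite{SSSS09,Feldman}. Burla and Livni \cite{BL} recently showed that the failure can extend to every solution of small training error. For each $m$ they build an instance, in dimension $O(m)$, on which all $\epsilon$-approximate ERMs of $m$ examples have constant excess risk, with $\epsilon=\Theta(m^{-3/2})$. The same exponent appears in their bounds for strongly convex losses and for Gradient Descent. It does not appear in the corresponding upper bounds, which come from algorithmic stability.

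In statements of this kind the sample size comes first and the instance second. For a learner the order is reversed: the problem is fixed, and the amount of data is a matter of circumstance. A failure that occurs at $m$ examples and disappears at $m+1$ would say little about such a learner. This leads to our question:
\begin{center}
Fix one instance and let the examples arrive one at a time.\\
For how many sample sizes in a row can all approximate ERMs fail?
\end{center}

We determine the answer up to constants. Failure of all $\epsilon$-ERMs can last for $k\le m$ sample sizes exactly when $\epsilon=O(1/(m\sqrt k))$. In particular, $3/2$ is the correct exponent for failure that survives a doubling of the sample. The reason is that overfitting uses up a limited resource. Whenever all $\epsilon$-ERMs fail, the next example raises the expected optimal training loss by $\Omega(\epsilon)$, and this loss can rise by only $O(\sqrt k/m)$ over $k$ examples.

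This also gives a worst-case guarantee, since a learner can randomize its own sample size. Given $2m$ examples, keep a uniformly random number of them between $m$ and $2m-1$, and run regularized ERM once. Stability guarantees learning when the regularization $\lambda\to0$ satisfies $\lambda\gg1/m$. We show that $\lambda\gg m^{-3/2}$ is enough.

\paragraph{Insights on Gradient Descent} Running Gradient Descent (GD) for $T$ steps of size $\eta$ is often compared to regularizing with $\lambda=1/(\eta T)$. Under this correspondence our rate for regularized ERM becomes $\sqrt{\eta T/m^{3/2}}$, which is precisely the lower bound for GD in \cite{BL}. One might therefore expect this to be the rate of GD at a random sample size. It is not. The threshold $\eta T\approx m^{3/2}$ is correct, but for all polynomial horizons strictly between $m$ and $m^{3/2}$ the rate is $\Theta(1/\log m)$. For polynomial horizons strictly between $\sqrt m$ and $m$, one instance attains the stability bound $\eta T/m$ at all sample sizes in $[m,2m)$ at once. So randomizing the sample size helps explicit regularization far more than it helps early stopping.

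\subsection{Related Work}
\paragraph{The Sample Complexity of ERMs} Shalev-Shwartz et al.\ \cite{SSSS09} showed that ERM can fail in SCO, and Feldman \cite{Feldman} did so in linear dimension. Carmon, Livni and Yehudayoff \cite{CLY} proved a nearly matching upper bound for the worst ERM. The closest work to ours is \cite{BL}, which concerns the best approximate ERM and also proves a lower bound of $\Omega(1/(\lambda m^{3/2}))$ for $\lambda$-strongly convex losses. We borrow from it the plan of placing the minimizer at a point that encodes the sample. All of these results treat one sample size at a time.

\paragraph{Stability} The dimension-free bound $O(1/(\lambda m))$ is due to \cite{BE,SSSS09}. Later work obtained high-probability versions \cite{KZ,NN} and relaxed the Lipschitz assumption \cite{LT}. We know of no earlier improvement in the order of this bound for general Lipschitz losses, whether at a fixed or at a random sample size. Several ingredients of our upper bound are classical: monotonicity of the expected optimal training loss \cite{MMW,NPR}, leave-one-out analysis of ERM \cite{MNPR}, and random stopping as in online-to-batch conversion \cite{HW}. Linearizing the losses at a minimizer is also a key step in \cite{CLY}. Bagging \cite{SBW} stabilizes an algorithm by averaging its outputs on many subsamples, whereas here one subsample is used and nothing is averaged.

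\paragraph{Generalization Bounds for Gradient Descent} Stability gives $O(\eta T/m)$ for smooth losses \cite{HRS} and $O(\eta\sqrt T+\eta T/m)$ in general \cite{BFGT}. The term $\eta\sqrt T$ is necessary \cite{AKL,Livni}, but at any fixed horizon $\eta T$ it disappears as the step size decreases. We study the other term, for which \cite{BL} prove $\Omega(\min\{1,\sqrt{\eta T/m^{3/2}}\})$. For least squares, the risk of gradient flow at time $\tau$ is at most a constant times that of ridge regression with $\lambda=1/\tau$ \cite{AKT}. Our results show that the analogous comparison fails by a polynomial factor in SCO, even after averaging over the sample size.

\section{Preliminaries and Setup}
Let $\W$ be the Euclidean unit ball in $\R^d$. An \emph{instance} consists of a finite set $\Z$, a distribution $D$ on $\Z$, and a loss $f(w,z)$ that is convex and $1$-Lipschitz in $w\in\W$. We extend each $f(\cdot,z)$ to a convex $1$-Lipschitz function on $\R^d$, so all subgradients have norm at most $1$. The instance is \emph{$\lambda$-strongly convex} if $f(\cdot,z)-\frac\lambda2\|\cdot\|^2$ is convex on $\W$ for every $z$.

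\paragraph{Learning curves.} Draw $z_1,z_2,\dots$ independently from $D$, and write
\[
S_n=(z_1,\dots,z_n),\qquad F_n(w)=\frac1n\sum_{i=1}^nf(w,z_i),\qquad F(w)=\E_{z\sim D}f(w,z),\qquad F^\star=\min_{\W}F.
\]
The excess risk of $w$ is $F(w)-F^\star$. For $1\le k\le m$, the \emph{window} of length $k$ is
\[
I_k=\{m,m+1,\dots,m+k-1\}.
\]
The symbol $\E_{n\sim I_k}$ denotes expectation over the examples and over an independent uniform $n\in I_k$. If $y$ is a symmetric function of $z_1,\dots,z_{n'}$ and $n\le n'$, exchangeability gives
\begin{equation}\label{eq:exch}
\E F_n(y)=\E f(y,z_{n'})=\E F_{n'}(y).
\end{equation}
In particular, if $y_n$ is a symmetric function of $S_n$ for every $n$, then
\begin{equation}\label{eq:loo}
\E F(y_n)=\E f(y_n,z_{n+1})\le\E F_{n+1}(y_{n+1})+\E\|y_{n+1}-y_n\|.
\end{equation}
We will also use that $F_{n+1}-F_n$ is $\frac2{n+1}$-Lipschitz.

\paragraph{Empirical Risk Minimizers.} A point $w\in\W$ is an \emph{$\epsilon$-ERM} of $S_n$ if $F_n(w)\le\min_{\W}F_n+\epsilon$. The \emph{regularized ERM} $w_n^\lambda$ minimizes $F_n+\frac\lambda2\|\cdot\|^2$ over $\W$. It is a $\lambda/2$-ERM.

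\paragraph{Gradient Descent.} Given a convex $1$-Lipschitz $G$, GD starts at $w_0=0$ and sets $w_{t+1}=\Pi(w_t-\eta g_t)$. Here $g_t\in\partial G(w_t)$ is arbitrary and $\Pi$ is the projection onto $\W$. For $G=F_n$ we denote the output $\frac1T\sum_{t=1}^Tw_t$ by $w_n^{\GD}$. We call $\tau=\eta T$ the \emph{horizon}.

We use the following facts about the \emph{gradient flow} of $G$ on $\W$ \cite[Theorems 3.1 and 3.2]{Brezis}. There is a unique Lipschitz curve $x(t)\in\W$ with $x(0)=0$ such that, for almost every $t$,
\begin{equation}\label{eq:evi}
\ip{\dot x(t)}{x(t)-u}\le G(u)-G(x(t))\qquad\text{for all }u\in\W.
\end{equation}
Its right derivative exists everywhere, and the norm $v(t)$ of this derivative is nonincreasing and at most $1$. Moreover $\frac{d}{dt}G(x(t))=-v(t)^2$ almost everywhere. Integrating \eqref{eq:evi} with $u$ a minimizer yields
\begin{equation}\label{eq:energy}
\int_0^\infty t\,v(t)^2\,dt\le\int_0^\infty\big(G(x(t))-\min_{\W}G\big)dt\le\frac12,
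\qquad G(x(t))-\min_{\W}G\le\frac1{2t}.
\end{equation}
GD stays close to the flow. To see this, put $x_t=x(\eta t)$. The usual subgradient inequality and \eqref{eq:evi} give, respectively,
\begin{align*}
\|w_{t+1}-x_{t+1}\|^2&\le\|w_t-x_{t+1}\|^2+2\eta\big(G(x_{t+1})-G(w_t)\big)+\eta^2,\\
\|w_t-x_{t+1}\|^2&\le\|w_t-x_t\|^2+2\eta\big(G(w_t)-G(x_{t+1})\big).
\end{align*}
Adding them shows that $\|w_t-x_t\|\le\eta\sqrt t$. From now on $x_n(t)$ denotes the flow of $F_n$, which is a symmetric function of $S_n$, and $\bar x_n=\frac1T\sum_{t=1}^Tx_n(\eta t)$. We have shown
\begin{equation}\label{eq:gdflow}
\|w_n^{\GD}-\bar x_n\|\le\eta\sqrt T,\qquad
F_n(\bar x_n)\le\min_{\W}F_n+\frac1{2\tau}.
\end{equation}

\section{Main Results}
\subsection{Tight Bounds for Empirical Risk Minimizers}
The rate on a window of length $k$ turns out to be
\[
R_k(\lambda)=\min\left\{1,\ \frac1{\lambda m},\ \frac1{\sqrt{\lambda m\sqrt k}}\right\}.
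\]

\begin{theorem}\label{thm:ermup}
For every instance, every $1\le k\le m$ and every $\lambda>0$,
\[
\E_{n\sim I_k}F(w_n^\lambda)-F^\star\le\frac\lambda2+2R_k(\lambda).
\]
If the instance is $\lambda$-strongly convex, the exact ERM satisfies the same bound without the term $\lambda/2$.
\end{theorem}

For $k=1$ this is the stability bound. For $k=m$ it is $O(\lambda+1/\sqrt{\lambda m^{3/2}})$. At $\lambda=1/m$, for example, stability gives only a constant and Theorem~\ref{thm:ermup} gives $O(m^{-1/4})$. The dependence on all three parameters is optimal.

\begin{theorem}\label{thm:ermlow}
There are absolute constants $c\in(0,1)$ and $m_0$ such that the following holds. For $m\ge m_0$, $1\le k\le m$ and $0<\lambda\le c/\sqrt m$, there is a $\lambda$-strongly convex instance in dimension $O(m^7\log m)$ on which, with probability at least $1/2$, simultaneously for all $n\in I_k$, every $c\lambda$-ERM $w$ of $S_n$ satisfies
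\[
F(w)-F^\star\ge c\,R_k(\lambda).
\]
\end{theorem}

Applied with $\lambda/c$ in place of $\lambda$, the theorem covers $w_n^\lambda$. So for $\lambda\le c^2/\sqrt m$, the worst-case excess risk on $I_k$ is $\Theta(R_k(\lambda))$ for regularized ERM, for strongly convex ERM, and for the best $\lambda$-ERM. This answers our question.

\begin{corollary}\label{cor:threshold}
Fix $0<\Delta\le c$, and let $m$ be large and $1\le k\le m$. Call $\epsilon$ \emph{hard} if there is an instance on which, for every $n\in I_k$, with probability at least $1/2$ all $\epsilon$-ERMs of $S_n$ have excess risk at least $\Delta$. Then $c/(m\sqrt k)$ is hard, and every hard $\epsilon$ is at most $64/(\Delta^2m\sqrt k)$.
\end{corollary}

The first statement is Theorem~\ref{thm:ermlow} with $\lambda=1/(m\sqrt k)$. For the second, apply Theorem~\ref{thm:ermup} with $\lambda=\min\{\epsilon,\Delta/2\}$. It gives $\Delta/2\le\Delta/4+2R_k(\lambda)$, so $\lambda\le64/(\Delta^2m\sqrt k)$. For large $m$ this forces $\lambda=\epsilon$. \qed

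\subsection{Tight Bounds for Gradient Descent}
\begin{theorem}\label{thm:gdup}
Let $1\le k\le m$ and $\tau=\eta T$, and suppose that $N=\min\{k,\,m\sqrt k/\tau\}\ge2$. On every instance,
\[
\E_{n\sim I_k}F(w_n^{\GD})-F^\star\le\eta\sqrt T+\frac1{2\tau}+O\left(\min\left\{\frac\tau m,\ \frac{\log m}{\log^2N}\right\}\right).
\]
\end{theorem}

The term $\tau/m$ is the bound of \cite{BFGT}. The term $\log m/\log^2N$ is new, and it still tends to zero for horizons far beyond $m$. The next theorem shows that its logarithmic form is necessary.

\begin{theorem}\label{thm:gdlow}
Fix $\alpha>1/2$ with $\alpha\ne1$. There is $c_\alpha>0$ such that, for all large $m$ and $\eta T=m^\alpha$, there is an instance in dimension $O(m^7\log m)$ on which, with probability at least $1/2$, simultaneously for all $m\le n<2m$,
\[
F(w_n^{\GD})-F^\star\ \ge\ -\eta\sqrt T+c_\alpha\cdot
\begin{cases}\eta T/m&\text{if }\alpha<1,\\ 1/\log m&\text{if }1<\alpha<3/2,\\ 1&\text{if }\alpha\ge3/2.\end{cases}
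\]
\end{theorem}

Suppose the steps are small, say $\eta\sqrt T\le m^{-1/2}$, and $\tau=m^\alpha$. The four theorems then determine the worst-case excess risk at a uniformly random sample size in $[m,2m)$, up to constants depending on $\alpha$:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccc}
&$1/2<\alpha<1$&$1<\alpha<3/2$&$\alpha\ge3/2$\\\hline
Stability upper bound (both methods)&$\tau/m$&$1$&$1$\\
Regularized ERM with $\lambda=1/\tau$&$\sqrt{\tau/m^{3/2}}$&$\sqrt{\tau/m^{3/2}}$&$1$\\
Gradient Descent&$\tau/m$&$1/\log m$&$1$
\end{tabular}
\end{center}

\section{Discussion}
Uniform stability compares two arbitrary neighboring samples. Our upper bounds use more information: the samples along a learning curve are nested and exchangeable, so the inequalities for different sample sizes can be added up. Several questions remain.

\paragraph{Dimension} The upper bounds hold in every dimension. The lower bounds use a large polynomial dimension, which we have not optimized, and in this respect they are weaker than those of \cite{BL}. We do not know whether the rate $1/\log m$ for GD can occur in linear dimension.

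\paragraph{The horizon $\eta T=m$} At $\alpha=1$ our bounds do not match. Theorem~\ref{thm:gdup} gives $O(1/\log m)$, and Lemma~\ref{lem:spiral} below gives $\Omega(1/\log^2m)$.

\paragraph{Smooth Objectives} Our hard instances are not smooth. It is open whether smoothness gives GD a polynomial rate at a random sample size when $\eta T\gg m$.

\section{Technical Overview}
This section is informal. Complete proofs are in Sections~\ref{sec:erm}--\ref{sec:gdlow}.

\subsection{The training curve}
Let $g(n)$ be the expected minimum of the regularized empirical risk on $n$ examples. By \eqref{eq:exch}, the minimizer for $n+1$ examples is suboptimal on the first $n$ by exactly $g(n+1)-g(n)$ in expectation. Under strong convexity, a small increment of $g$ therefore forces consecutive minimizers to be close, and then \eqref{eq:loo} gives generalization. The increments over $I_k$ add up to $O(\sqrt k/m)$, so the average increment is $O(1/(m\sqrt k))$.

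The lower bound follows this argument in reverse. We prescribe a training curve of slope about $1/(m\sqrt k)$ and a minimizer $\phi_S$ for every sample $S$. We must then make $\phi_S$ better, on $S$, than every other $\phi_{S'}$. If $S'$ omits elements of $S$, the losses detect this through subgradients that sum to zero over $S$. If $S'$ contains $S$, such subgradients cannot help, and the rise of the training curve does the work.

\subsection{Gradient Descent}
For the flow, \eqref{eq:exch} and \eqref{eq:evi} give only
\[
\E\ip{\dot x_n}{x_n-x_{n'}}\lesssim0\qquad\text{for }n'>n,
\]
up to increments of the training curve. Each trajectory moves towards those of the larger samples, but nothing says that they move towards it. The trajectories can therefore drift apart while each pursues the ones ahead. Our hard instance does exactly this. The trajectories are outward spirals, and larger samples lead in phase.

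This pursuit is expensive. There are $\log m$ scales of $n'-n$, and a phase lead must be kept at all of them, so the lead at each is about $1/\log m$. Doubling the radius then takes about $\log m$ turns, and the phase must be controlled to within $1/\log m$, which amounts to $\log^2m$ stages. On the other hand, a convex gradient flow run for polynomial time is approximated to accuracy about $(\log m)/K$ by $K$ implicit steps. A motion that needs $\log^2m$ stages can thus have amplitude only about $1/\log m$. The upper bound makes this precise by Fourier analysis in the variable $n$.

\section{Proof of Theorems~\ref{thm:ermup} and~\ref{thm:ermlow}}\label{sec:erm}
\subsection{Proof of Theorem~\ref{thm:ermup}}
For $\lambda\ge0$ let $g_\lambda(n)=\E\min_{\W}\big(F_n+\frac\lambda2\|\cdot\|^2\big)$.

\begin{lemma}\label{lem:curve}
For every instance, $\lambda\ge0$ and $1\le n<n'$,
\[
0\le g_\lambda(n')-g_\lambda(n)\le\frac{2\sqrt{n'-n}}n.
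\]
\end{lemma}

We first derive the theorem. Let $\delta_n=\|w^\lambda_{n+1}-w^\lambda_n\|$. By strong convexity, the objective $F_n+\frac\lambda2\|\cdot\|^2$ at $w_{n+1}^\lambda$ exceeds its minimum by at least $\frac\lambda2\delta_n^2$. Taking expectations and using \eqref{eq:exch},
\[
\frac\lambda2\,\E\delta_n^2\le g_\lambda(n+1)-g_\lambda(n).
\]
Summing over $n\in I_k$ and applying the lemma gives $\E_{n\sim I_k}\delta_n^2\le4/(\lambda m\sqrt k)$. Adding the strong convexity inequalities for the two objectives gives the classical estimate $\lambda\delta_n^2\le2\delta_n/(n+1)$. Also $\delta_n\le2$. Together, $\E_{n\sim I_k}\delta_n\le2R_k(\lambda)$.

Comparison with a minimizer of $F$ shows that $\E F_{n+1}(w_{n+1}^\lambda)\le F^\star+\lambda/2$, and \eqref{eq:loo} finishes the proof. For a strongly convex instance, run the same argument with the exact ERMs and $g_0$.

\paragraph{Proof of Lemma~\ref{lem:curve}} Fix $S_{n'}$. For $A\subseteq[n']$ let $G_A=\frac1{|A|}\sum_{i\in A}f(\cdot,z_i)+\frac\lambda2\|\cdot\|^2$, and let $w$ minimize $G_{[n']}$ over $\W$. By first-order optimality there are $a_i\in\partial f(w,z_i)$ whose mean $\bar a$ satisfies $\ip{\bar a+\lambda w}{u-w}\ge0$ for all $u\in\W$. Let $\bar a_A$ be the mean of the $a_i$ over $A$. Since $G_A(u)\ge G_A(w)+\ip{\bar a_A+\lambda w}{u-w}$, we get
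\[
G_A(w)-2\|\bar a_A-\bar a\|\le\min_{\W}G_A\le G_A(w).
\]
Let $A$ be a uniformly random subset of size $n$. Then $\E_AG_A(w)=G_{[n']}(w)$, and the variance formula for sampling without replacement gives
\[
\E_A\|\bar a_A-\bar a\|^2\le\frac{n'-n}{n(n'-1)}\le\frac{n'-n}{n^2}.
\]
Now take the expectation over $S_{n'}$, noting that $\E\min_{\W}G_A=g_\lambda(n)$. \qed

\subsection{Proof of Theorem~\ref{thm:ermlow}}
In both of our lower bounds $m$ is large, $D$ is uniform on $\Z=[4m^2]$, and $\xi=m^{-3}$. With probability at least $1/2$ the examples $z_1,\dots,z_{2m}$ are distinct. We work on this event and identify samples with members of
\[
\mathcal S=\{S\subseteq\Z:\ m\le|S|\le2m\}.
\]
We write $F_S$ for the empirical risk of $S$, and $S+z$ for $S\cup\{z\}$. Both constructions use the following encoding, which is proved in Section~\ref{sec:features}.

\begin{lemma}\label{lem:features}
Let $P$ be a random positive integer with finite support. There are a function $h$ with $h(j)\ge e^{-1}\E[P^{-1/2}\mathbf 1\{P\ge j\}]$ for all $j\ge1$, unit vectors $\phi_S$ for $S\in\mathcal S$, and vectors $b_{z,S}$ for $z\in S\in\mathcal S$, all in dimension $O(m^7\log m)$, such that:
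\begin{enumerate}
\item[(i)] $\|b_{z,S}\|\le2$, $\ \ip{b_{z,S}}{\phi_S}=0$, and $\sum_{z\in S}b_{z,S}=0$.
\item[(ii)] If $j=|S\triangle S'|\ge1$, then $\frac12\|\phi_S-\phi_{S'}\|^2\le\min\{1,j\,\E[1/P]\}+\xi$ and
\[
\left|\ip{b_{z,S}}{\phi_{S'}}-h(j)\left(\mathbf 1\{z\notin S'\}-\frac{|S\setminus S'|}{|S|}\right)\right|\le\xi.
\]
\item[(iii)] If $|S|<2m$, the vector $\bar b_S=\frac1{|\Z|}\sum_{z\notin S}b_{z,S+z}$ has norm at most $\sqrt{2\E[1/P]}+2/\sqrt m$.
\end{enumerate}
\end{lemma}

Let $q\le m$ be a positive integer, to be chosen at the end, and set
\[
\kappa=\max\{k,q\},\qquad\delta=\frac1{704\,m\sqrt\kappa},\qquad\mu=\frac{q\delta}4.
\]
Give $P$ mass $2^{-i-2}$ at $4^i\kappa$ for $0\le i\le m$, and put the remaining mass, which is at least $1/2$, at $q$. Then
\begin{equation}\label{eq:h}
\E[1/P]\le\frac1q,\qquad h(1)\ge\frac1{2e\sqrt q},\qquad j\,h(j)\ge\frac{\min\{j,\kappa\}}{44\sqrt\kappa}\quad(1\le j\le4m).
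\end{equation}
For the last bound, take the least $i\ge0$ with $4^i\kappa\ge j$. Then $h(j)\ge4^{-i}/(4e\sqrt\kappa)$, and either $i=0$ or $4^i<4j/\kappa$.

Let $\mathcal S_k=\{S\in\mathcal S:|S|\le m+k\}$, and define
\begin{equation}\label{eq:staticloss}
f(w,z)=\max_{S\in\mathcal S_k:\ z\in S}\left\{\delta(|S|-m)+\ip{b_{z,S}}w+\frac\mu2\|w-\phi_S\|^2\right\}.
\end{equation}
This loss is $\mu$-strongly convex and $4$-Lipschitz on $\W$. We rescale it at the end.

\begin{claim}\label{cl:static}
For $z\in S'\in\mathcal S_k$ we have $f(\phi_{S'},z)=\delta(|S'|-m)$.
\end{claim}

We first deduce the theorem from the claim. Let $|S|\in I_k$. Keeping only the term $S$ in \eqref{eq:staticloss} and using (i),
\[
F_S(w)\ge\delta(|S|-m)+\frac\mu2\|w-\phi_S\|^2\ge0.
\]
By the claim, the first inequality is an equality at $\phi_S$. So every $(\mu/4608)$-ERM $w$ has $\|w-\phi_S\|\le1/48$.

For $z\notin S$, the term $S+z$ shows that $f(w,z)\ge\ip{b_{z,S+z}}w$. Together with $F_S\ge0$ this gives $F(w)\ge\ip{\bar b_S}w$. By (ii), (iii) and \eqref{eq:h}, for large $m$,
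\[
\ip{\bar b_S}{\phi_S}\ge\left(1-\frac1{2m}\right)\left(\Big(1-\frac1m\Big)h(1)-\xi\right)\ge\frac1{6\sqrt q},
\qquad\|\bar b_S\|\le\frac4{\sqrt q}.
\]
Hence $F(w)\ge1/(12\sqrt q)$. On the other hand $F(0)\le\delta k+\mu/2\le\frac98\delta\kappa\le1/(600\sqrt q)$, because $\kappa,q\le m$. So the excess risk of $w$ is at least $1/(13\sqrt q)$.

Finally, replace $f$ by $f/4$. The new loss is $1$-Lipschitz, and its strong convexity parameter is
\[
\frac\mu4=\frac{\min\{q/\sqrt k,\sqrt q\}}{11264\,m}.
\]
Put $A=11264\,\lambda m$ and $q=\lceil\max\{A\sqrt k,A^2\}\rceil$. Then $\mu/4\ge\lambda$ and $q=O(R_k(\lambda)^{-2})$. Also $q\le m$, provided that $c\le1/11264$. Every $(\lambda/4608)$-ERM of the new loss has excess risk at least $1/(52\sqrt q)$, which proves the theorem.

\paragraph{Proof of Claim~\ref{cl:static}} The term $S=S'$ in \eqref{eq:staticloss} has the stated value. Take any other $S\ni z$, and put
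\[
u=|S\setminus S'|,\qquad\nu=|S'|-|S|,\qquad j=|S\triangle S'|=2u+\nu,\qquad J=\min\{j,\kappa\}.
\]
Note that $|\nu|\le J$ and $\mu\min\{1,j/q\}\le\delta J/4$. By (ii), the stated value exceeds the term $S$ at $\phi_{S'}$ by at least
\[
\delta\nu+\frac{u\,h(j)}{2m}-\frac{\delta J}4-2\xi.
\]
If $\nu\ge j/2$, the first term is at least $\delta J/2$ and the second is nonnegative. Otherwise $u>j/4$, so by \eqref{eq:h} the second term is at least $2\delta J$, while the first is at least $-\delta J$. In both cases the total is at least $\delta/4-2\xi$, which is positive for large $m$. \qed

\subsection{Proof of Lemma~\ref{lem:features}}\label{sec:features}
Suppose first that $P=p$ is constant, and define $\theta\in(0,\pi/2]$ by $\cos\theta=1-1/p$. In $(\R^2)^{\otimes\Z}$, let $\phi_S$ be the product vector with factor $(1,0)$ at each element of $S$ and factor $(\cos\theta,\sin\theta)$ elsewhere. For $z\in S$, obtain $\psi_{z,S}$ from $\phi_S$ by changing the factor at $z$ to $(0,1)$. With $j=|S\triangle S'|\ge1$ and the convention $0^0=1$,
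\[
\ip{\phi_S}{\phi_{S'}}=\cos^j\theta\ge\max\{0,1-j/p\},\qquad
\ip{\psi_{z,S}}{\phi_{S'}}=\mathbf 1\{z\notin S'\}\sin\theta\cos^{j-1}\theta.
\]
For fixed $S$, the vectors $\phi_S$ and $\psi_{z,S}$, $z\in S$, are orthonormal. For distinct $z,z'\notin S$ we have $\ip{\psi_{z,S+z}}{\psi_{z',S+z'}}=\sin^2\theta\le2/p$.

For general $P$, take the direct sum of these vectors over $p$, with weights $\sqrt{\Pr[P=p]}$. This averages all inner products over $P$. Let $h(j)=\E[\sin\theta\cos^{j-1}\theta]$. The lower bound on $h$ follows from $\sin\theta\ge p^{-1/2}$ and $(1-1/p)^{p-1}\ge1/e$. Define
\[
b_{z,S}=\psi_{z,S}-\frac1{|S|}\sum_{y\in S}\psi_{y,S}.
\]
Then $\|b_{z,S}\|\le1$, and (i) and (ii) hold with no error term. The subtracted mean has norm at most $m^{-1/2}$, so $\|\bar b_S\|\le\sqrt{2\E[1/P]+1/|\Z|}+m^{-1/2}$.

It remains to reduce the dimension. By the Johnson--Lindenstrauss lemma \cite{JL}, any $M$ vectors of norm at most $1$ have a linear image in dimension $O(\zeta^{-2}\log M)$ in which all inner products, including squared norms, change by at most $\zeta$. Apply it with $\zeta=\xi/100$ to the $e^{O(m\log m)}$ vectors $\phi_S$ and $b_{z,S}$. Then normalize each $\phi_S$, and remove from each $b_{z,S}$ its component along $\phi_S$. These corrections move each vector by at most $2\zeta$. For fixed $S$, the same linear map has been applied to all $b_{z,S}$, so they still sum to zero and (i) holds. Inner products have changed by less than $\xi$, and $\|\bar b_S\|$ has grown by at most $\sqrt\zeta+2\zeta$. This gives (ii) and (iii). \qed

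\section{Proof of Theorem~\ref{thm:gdup}}\label{sec:gdup}
The theorem follows from a stability bound for the flow.

\begin{lemma}\label{lem:flow}
Let $N=\min\{k,m\sqrt k/\tau\}\ge2$ and $L=\max\{1,\ln(1+\tau)\}$. For every instance and every $t\le\tau$,
\[
\E_{n\sim I_k}\|x_{n+1}(t)-x_n(t)\|^2=O\big(L^2/\log^4N\big).
\]
\end{lemma}

Indeed, \eqref{eq:loo} and \eqref{eq:gdflow} give
\[
\E_{n\sim I_k}F(w_n^{\GD})-F^\star\le\eta\sqrt T+\frac1{2\tau}+\sup_{t\le\tau}\E_{n\sim I_k}\|x_{n+1}(t)-x_n(t)\|.
\]
Since $N\ge2$ implies $\tau\le m^{3/2}$, the lemma bounds the last term by $O(\log m/\log^2N)$. That term is also at most $2\tau/m$, because adding \eqref{eq:evi} for the two flows gives $\frac12\frac d{dt}\|x_{n+1}-x_n\|^2\le\frac2m\|x_{n+1}-x_n\|$.

\subsection{Proof of Lemma~\ref{lem:flow}}
For $0\le j<k$, regard $X_j(t)=x_{m+j}(t)$ as an element of the Hilbert space of random vectors, with inner product $\E\ip\cdot\cdot$. Extend $X_j$ to all integers $j$ with period $k$. In the complexified space, expand
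\[
X_j(t)=\sum_\theta e^{\ii j\theta}\widehat X_\theta(t),\qquad\theta\in\tfrac{2\pi}k\{0,\dots,k-1\}.
\]
By Parseval's identity, $\sum_\theta\|\widehat X_\theta(t)\|^2\le1$. We measure the size of a frequency by $y_\theta=|\tan(\theta/2)|\in[0,\infty]$, and define
\[
M(u)=\sup_{t\le\tau}\ \sum_{\theta:\ y_\theta\ge2^{-u}}\|\widehat X_\theta(t)\|^2\le1.
\]

\begin{claim}\label{cl:rec}
For all integers $u\ge0$ and $\ell,K\ge1$ with $2^{u+2\ell}\le N$,
\[
M(u)\le\frac{32L^2}{K^2}+\frac{1024K}{\ell^2}\,M(u+2\ell)+36K2^{-\ell}.
\]
\end{claim}

We prove the claim in the next subsection, and first use it to finish the lemma. If $\ell\ge2^8$ is a power of two, the choice $K=\ell^2/2^{15}$ gives
\[
M(u)\le\frac{CL^2}{\ell^4}+\frac1{32}M(u+2\ell)
\]
for an absolute constant $C$, which we take to be at least $2^{32}$. It follows that
\begin{equation}\label{eq:M}
M(u)\le\frac{2CL^2}{\ell^4}\qquad\text{whenever $\ell$ is a power of two and }u+4\ell\le\log_2N.
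\end{equation}
For $\ell<2^8$ this holds because $M\le1$. For larger $\ell$ use induction: the statement for the pair $(u+2\ell,\ell/2)$ gives $M(u+2\ell)\le32CL^2/\ell^4$, and the recursion gives \eqref{eq:M}.

The lemma is trivial if $N<32$. Otherwise let $u=\ell$ be the largest power of two with $5\ell\le\log_2N$. Since $|1-e^{\ii\theta}|\le2\min\{1,y_\theta\}$,
\[
\E_{n\sim I_k}\|x_{n+1}(t)-x_n(t)\|^2\le\frac4k+\sum_\theta|1-e^{\ii\theta}|^2\|\widehat X_\theta(t)\|^2\le\frac4N+4M(\ell)+4^{1-\ell}.
\]
The term $4/k$ accounts for the last $n$ in the window. By \eqref{eq:M}, the right side is $O(L^2/\log^4N)$. \qed

\subsection{Proof of Claim~\ref{cl:rec}}
We may assume $K\ge L$, since otherwise the first term exceeds $1$. Fix $0<t\le\tau$, and put $\sigma=\ln(1+t)/K\le1$ and $t_i=e^{i\sigma}-1$ for $0\le i\le K$. Write $X^i_j=X_j(t_i)$. The proof has two ingredients. The first is that, for every integer $\nu\ge0$,
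\begin{equation}\label{eq:shift}
\sum_{i=1}^K\frac1k\sum_{j=0}^{k-1}\ip{X_j^i-X_j^{i-1}}{X_j^i-X^i_{j+\nu}}\le8\sigma^2+\frac{7K\nu}N.
\end{equation}
The second is a random shift that moves only forward but whose Fourier multiplier is nearly real. Namely, there is a random integer $\nu\ge0$ with $\E\nu\le2^{u+\ell}$ such that $A_\theta=1-\E\cos(\nu\theta)$ and $B_\theta=|\E\sin(\nu\theta)|$ satisfy
\begin{equation}\label{eq:multiplier}
B_\theta^2\le\frac{512}{\ell^2}A_\theta\ \text{ for all }\theta,\qquad
A_\theta\ge\frac12\ \text{ if }y_\theta\ge2^{-u},\qquad
B_\theta\le2^{-\ell}\ \text{ if }y_\theta<2^{-u-2\ell}.
\end{equation}

Given these, average \eqref{eq:shift} over $\nu$. Let $\Delta_\theta=\widehat X^i_\theta-\widehat X_\theta^{i-1}$. By Parseval's identity, the $i$-th summand becomes at least
\[
\sum_\theta\left[\frac{A_\theta}2\Big(\|\widehat X_\theta^i\|^2-\|\widehat X_\theta^{i-1}\|^2+\|\Delta_\theta\|^2\Big)-B_\theta\|\Delta_\theta\|\,\|\widehat X^i_\theta\|\right].
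\]
For the frequencies with $y_\theta\ge2^{-u-2\ell}$ we use
\[
B_\theta\|\Delta_\theta\|\,\|\widehat X^i_\theta\|\le\frac{A_\theta}2\|\Delta_\theta\|^2+\frac{256}{\ell^2}\|\widehat X_\theta^i\|^2.
\]
Over the other frequencies, the terms involving $B_\theta$ sum to at most $2\cdot2^{-\ell}$, by Cauchy--Schwarz. Summing over $i$ and using $X^0=0$,
\[
\frac12\sum_\theta A_\theta\|\widehat X_\theta(t)\|^2\le\frac{8L^2}{K^2}+7K2^{-\ell}+\frac{256K}{\ell^2}M(u+2\ell)+2K2^{-\ell}.
\]
The left side is at least $\frac14\sum_{y_\theta\ge2^{-u}}\|\widehat X_\theta(t)\|^2$, and the claim follows.

\paragraph{Proof of \eqref{eq:shift}} We first show that the flow nearly satisfies the inequality that defines an implicit Euler step. This is in the spirit of the error estimates of \cite{NSV}. Let $x$ be the flow of any convex $1$-Lipschitz $G$. Write $x^i=x(t_i)$, $v_i=v(t_i)$ and $h_i=t_i-t_{i-1}$. On $[t_{i-1},t_i]$ we have $G(x(s))\ge G(x^i)+(t_i-s)v_i^2$, and also $\|x^i-x^{i-1}\|\le h_iv_{i-1}$. Integrating \eqref{eq:evi}, we obtain for all $w\in\W$
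\begin{align}
\ip{x^i-x^{i-1}}{x^i-w}&=\tfrac12\|x^i-w\|^2-\tfrac12\|x^{i-1}-w\|^2+\tfrac12\|x^i-x^{i-1}\|^2\notag\\
&\le h_i\big(G(w)-G(x^i)\big)+e_i,\qquad e_i:=\tfrac12h_i^2(v_{i-1}^2-v_i^2)\ge0.\label{eq:step}
\end{align}
We have $h_i\le2\sigma(1+t_{i-1})$. Summation by parts and the monotonicity of $v$ give
\[
\sum_{i=1}^Ke_i\le2\sigma^2\left(v_0^2+\int_0^\infty2(1+s)v(s)^2\,ds\right)\le8\sigma^2.
\]
The last step uses \eqref{eq:energy} and $\int_0^\infty v^2\le G(0)-\min_{\W}G\le1$.

Fix $i$ and let $\gamma_j=\E F_{m+j}(x_{m+j}(t_i))$ for $0\le j<k$. By Lemma~\ref{lem:curve} and \eqref{eq:energy}, any two of these numbers differ by at most $2\sqrt k/m+1/(2t_i)$. When $j+\nu<k$, apply \eqref{eq:step} with $G=F_{m+j}$ and $w=x_{m+j+\nu}(t_i)$, and take expectations. By \eqref{eq:exch}, the first term on the right becomes $h_i(\gamma_{j+\nu}-\gamma_j)$. For $\nu\ge1$ these differences telescope within each residue class of $j$ modulo $\nu$, and for $\nu=0$ they vanish. There are at most $\nu$ indices with $j+\nu\ge k$, and each of their inner products is at most $4$. So, apart from the errors $e_i$, the $i$-th summand of \eqref{eq:shift} is at most
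\[
\frac\nu k\left(4+\frac{h_i}{2t_i}+\frac{2h_i\sqrt k}m\right)\le\nu\left(\frac5k+\frac{2h_i}{m\sqrt k}\right).
\]
Since $\sum_ih_i\le\tau$, summing over $i$ proves \eqref{eq:shift}.

\paragraph{Proof of \eqref{eq:multiplier}} For $Q\ge1$, let $\nu_Q$ be the sum of a fair bit and an independent geometric variable on $\{0,1,\dots\}$ with ratio $(Q-1)/(Q+1)$. Then $\E\nu_Q=Q/2$ and
\[
\E e^{\ii\nu_Q\theta}=\frac{1+e^{\ii\theta}}{(Q+1)-(Q-1)e^{\ii\theta}}=\frac1{1-\ii Q\tan(\theta/2)}.
\]
Let $Z=\ell(\ell+1)/2$. Choose $Q=2^{u+i}$ with probability $(\ell-i)/Z$ for $0\le i<\ell$, and let $\nu=\nu_Q$. At $\theta=\pi$ we have $A_\theta=1$ and $B_\theta=0$. At other frequencies, with $s_i=2^{u+i}y_\theta$,
\[
ZA_\theta=\sum_{i<\ell}(\ell-i)\frac{s_i^2}{1+s_i^2},\qquad ZB_\theta=\sum_{i<\ell}(\ell-i)\frac{s_i}{1+s_i^2}.
\]
The last two statements of \eqref{eq:multiplier} are immediate. For the first, let $p$ be the number of indices with $s_i\ge1$, and use $s/(1+s^2)\le\min\{s,1/s\}$. If $p\ge1$, then
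\[
ZA_\theta\ge\frac{p^2}4,\qquad ZB_\theta\le2p+\sum_{j\ge1}(p+j)2^{1-j}\le8p.
\]
If $p=0$, then $ZA_\theta\ge s_{\ell-1}^2/2$ and $ZB_\theta\le s_{\ell-1}\sum_{j\ge1}j2^{1-j}=4s_{\ell-1}$. In both cases $B_\theta^2\le256A_\theta/Z\le512A_\theta/\ell^2$. \qed

\section{Proof of Theorem~\ref{thm:gdlow}}\label{sec:gdlow}
For $\alpha\ge3/2$, apply Theorem~\ref{thm:ermlow} with $k=m$ and $\lambda=m^{-3/2}/c$. By \eqref{eq:gdflow}, $\bar x_n$ is a $c\lambda$-ERM and $w_n^{\GD}$ is within $\eta\sqrt T$ of it, which proves this case. The other cases follow from the next lemma.

\begin{lemma}\label{lem:spiral}
There is an absolute constant $c'>0$ such that the following holds for all large $m$. Let $\sqrt m\le\tau=\eta T\le m^{3/2}$ and $0<a\le1/4$, and put $t_0=\min\{\tau,m\}$ and $\Lambda=\ln(1+\tau/t_0)$. There is an instance in dimension $O(m^7\log m)$ on which, with probability at least $1/2$, for all $m\le n<2m$,
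\[
F(w_n^{\GD})-F^\star\ge c'\min\left\{\frac a{m^{a/2}},\ \frac{\Lambda a^2}{m^{a/2}},\ \frac{a\Lambda t_0}m\right\}-\frac5{t_0}-\eta\sqrt T.
\]
\end{lemma}

For $1/2<\alpha<1$ take $a=\min\{1/4,1-\alpha\}$. Then $\Lambda=\ln2$, the minimum is $\Omega(a^2\tau/m)$, and $5/t_0=o(\tau/m)$. For $1<\alpha<3/2$ take $a=1/\ln m$. Then $t_0=m$ and $\Lambda\ge(\alpha-1)\ln m$, so the minimum is $\Omega((\alpha-1)/\log m)$. At $\alpha=1$, the same choice of $a$ gives $\Omega(1/\log^2m)$.

\subsection{Proof of Lemma~\ref{lem:spiral}}
We prescribe a trajectory for every $S\in\mathcal S$ and then define a loss that has these trajectories as its flows. The loss is a maximum of affine functions, as in standard convex interpolation \cite{THG}. The parameter has three blocks, which encode the sample, its size, and the time. Below, $c_1,c_2,c_3\in(0,1)$ are absolute constants.

\paragraph{The sample} Apply Lemma~\ref{lem:features} with $\Pr[P=4^i]$ proportional to $2^{-i/2}$ for $0\le i\le m$. The least $i$ with $4^i\ge j$ shows that $h(j)=\Omega(j^{-3/4})$ for $j\le4m$. If $|S'|\le|S|$, then $|S\setminus S'|\ge|S\triangle S'|/2$. Hence, for $S\ne S'$ and $z\in S\cap S'$,
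\begin{equation}\label{eq:b}
\ip{b_{z,S}}{\phi_{S'}}\le\begin{cases}-c_1|S\triangle S'|^{1/4}/m&\text{if }|S'|\le|S|,\\ \xi&\text{if }|S'|>|S|.\end{cases}
\end{equation}
Also $\ip{b_{z,S+z}}{\phi_S}\ge c_1$ whenever $z\notin S$ and $|S|<2m$.

\paragraph{The size} There is a positive random variable $V$ with $\E e^{-yV}=e^{-y^a}$ for $y\ge0$, the one-sided stable law \cite[Section XIII.6]{Feller}. The characteristic function of $V/m$ is
\[
\Gamma(\nu)=\exp\left(-(|\nu|/m)^ae^{-\ii\,\mathrm{sign}(\nu)\pi a/2}\right).
\]
It is positive definite, so there are unit vectors $\chi_m,\dots,\chi_{2m}\in\mathbb C^{m+1}$ with $\chi_n^*\chi_{n'}=\Gamma(n'-n)$. We view $\mathbb C^{m+1}$ as a real space with inner product $\mathrm{Re}(x^*y)$. For an integer $|\nu|\le m$, put $\rho_\nu=(\max\{1,|\nu|\}/m)^a\in[m^{-a},1]$. We have $|1-e^{-\zeta}|\le|\zeta|$ for $\mathrm{Re}\,\zeta\ge0$, and $\sin y\ge2y/\pi$ on $[0,\pi/2]$. Therefore
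\begin{equation}\label{eq:Gamma}
|1-\Gamma(\nu)|\le\rho_\nu,\qquad\text{and}\qquad\mathrm{Im}\,\Gamma(\nu)\ge a\rho_\nu/5\quad\text{if }\nu\ge1.
\end{equation}

\paragraph{The time} For $t\in[0,\tau]$ let $s(t)=\ln(1+t/t_0)/\Lambda\in[0,1]$. Its derivative $\dot s(t)=1/(\Lambda(t+t_0))$ is decreasing. Let $J=\lfloor\Lambda\rfloor+1\le3\Lambda$ and $\tau_i=t_0e^i$ for $0\le i<J$. Define a clock $u(t)\in\R^J$ and a quadratic function $Q$ by
\[
u_i(t)=\frac{1-e^{-t/\tau_i}}{2\sqrt J},\qquad Q(u)=\sum_{i<J}\frac1{2\tau_i}\Big(u_i-\frac1{2\sqrt J}\Big)^2.
\]
Then $\dot u=-\nabla Q(u)$, and for all $t,t'\in[0,\tau]$,
\begin{align}
H(t,t')&:=Q(u(t'))-Q(u(t))+\ip{\dot u(t)}{u(t')-u(t)}\notag\\
&=\sum_{i<J}\frac{(e^{-t/\tau_i}-e^{-t'/\tau_i})^2}{8J\tau_i}\ \ge\ c_2\,\dot s(t)\min\{1,\Lambda^2(s(t)-s(t'))^2\}.\label{eq:clock}
\end{align}
To see the inequality, keep only $i=\lfloor\Lambda s(t)\rfloor$, for which $\tau_i\le t+t_0$. For every $t'$ we have $e^{-t'/\tau_i}=e^{t_0/\tau_i}\exp(-e^{\Lambda s(t')-i})$. The function $y\mapsto\exp(-e^y)$ is monotone, its derivative is bounded away from zero on $[-1,2]$, and $\Lambda s(t)-i\in[0,1)$.

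\paragraph{The trajectories and the loss} Set $\omega=40/a$ and $r=c_3\min\{a,\Lambda a^2,a\Lambda t_0m^{a/2-1}\}$. We choose $c_3$ small enough that
\begin{equation}\label{eq:r}
r\omega\le\tfrac14,\qquad9r^2\omega^2\le c_2,\qquad9r^2\omega^4\le c_2\Lambda^2,\qquad8r\omega\le c_1\Lambda t_0m^{a/2-1}.
\end{equation}
We prove the lemma with $c'=c_1c_3/24$. We may assume $rm^{-a/2}\ge1/m$, since otherwise the claimed bound is negative. As $\dot s(t)\ge1/(2m^{3/2}\ln m)$, this gives
\begin{equation}\label{eq:xi}
\xi\le r\,m^{-a/2}\dot s(t)\qquad\text{for all }t\in[0,\tau].
\end{equation}
For $S\in\mathcal S$, define a spiral $Y_S$ on $[0,1]$, with $Y_S(0)=0$, and a trajectory $w_S$ by
\[
Y_S(s)=\big(s^{2+\ii\omega}\chi_{|S|},\ m^{-a/2}s^2\phi_S\big),\qquad w_S(t)=\big(u(t),\ rY_S(s(t))\big).
\]
The derivative $Y_S'$ is $2\omega^2$-Lipschitz. Its norm is at most $2\omega$ and does not depend on $S$. So the function
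\[
\gamma(t)=Q(u(t))+r^2\int_t^\tau\dot s(y)^2\,\|Y_S'(s(y))\|^2\,dy
\]
does not depend on $S$ either. From $r\omega\le1/4$ and $\Lambda\ge\ln2$ we get
\[
w_S(0)=0,\qquad\|w_S(t)\|<1,\qquad\|\dot w_S(t)\|\le2/t_0,\qquad0\le\gamma(t)\le1/t_0.
\]
Regard $b_{z,S}$ as a vector in the block of $\phi_S$, and define
\[
\ell_{z,S,t}(w)=\gamma(t)+\Big\langle\frac{s(t)}4b_{z,S}-\dot w_S(t),\ w-w_S(t)\Big\rangle,\qquad
f(w,z)=\max_{\substack{S\in\mathcal S:\ z\in S\\ t\in[0,\tau]}}\ell_{z,S,t}(w).
\]
This loss is convex, and its Lipschitz constant is at most $1/2+2/t_0\le1$.

\begin{claim}\label{cl:interp}
For all $S,S'\in\mathcal S$, $z\in S\cap S'$ and $t,t'\in[0,\tau]$, we have $\ell_{z,S,t}(w_{S'}(t'))\le\gamma(t')$.
\end{claim}

We first finish the lemma. By the claim, for $z\in S$ the maximum defining $f(w_S(t),z)$ equals $\gamma(t)$ and is attained by $\ell_{z,S,t}$. Averaging the slopes of these functions over $z\in S$ gives $-\dot w_S(t)\in\partial F_S(w_S(t))$. So $w_S$ satisfies \eqref{eq:evi}, and it is the gradient flow of $F_S$ on $[0,\tau]$.

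Let $S=S_n$ with $m\le n<2m$. By concavity $s(t)\ge t/\tau$, so the last block of $\bar x_n$ is $\beta\phi_S$ for some $\beta\ge rm^{-a/2}/3$. For $z\notin S$,
\[
f(\bar x_n,z)\ge\ell_{z,S+z,\tau}(\bar x_n)\ge\frac{c_1\beta}4-\frac4{t_0}.
\]
For $z\in S$ we have $f(\bar x_n,z)\ge\ell_{z,S,\tau}(\bar x_n)\ge-4/t_0$. At least half of $\Z$ lies outside $S$, and $f(0,z)=\gamma(0)\le1/t_0$ for every $z$. Hence
\[
F(\bar x_n)-F(0)\ge\frac{c_1}{24}\,rm^{-a/2}-\frac5{t_0},
\]
and \eqref{eq:gdflow} completes the proof. \qed

\subsection{Proof of Claim~\ref{cl:interp}}
Write $s=s(t)$, $s'=s(t')$, $\Delta=|s-s'|$, $\nu=|S'|-|S|$ and $\rho=\rho_\nu$. Since $\dot s$ is decreasing, for either order of $t$ and $t'$ we have
\[
\int_t^{t'}\dot s(y)^2\|Y_S'(s(y))\|^2\,dy\le\dot s(t)\int_s^{s'}\|Y_S'(y)\|^2\,dy.
\]
Expanding the definitions and using $\ip{b_{z,S}}{\phi_S}=0$, we obtain
\begin{equation}\label{eq:slack}
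\gamma(t')-\ell_{z,S,t}(w_{S'}(t'))\ge H(t,t')+r^2\dot s(t)\,(E_1+E_2+E_3),
\end{equation}
where
\begin{gather*}
E_1=\int_s^{s'}\ip{Y_S'(s)-Y_S'(y)}{Y_S'(y)}\,dy,\qquad
E_2=\ip{Y_S'(s)}{Y_{S'}(s')-Y_S(s')},\\
E_3=-\frac{m^{-a/2}\,s\,s'^2}{4r\dot s(t)}\ip{b_{z,S}}{\phi_{S'}}.
\end{gather*}
The bounds on $Y_S'$ give $|E_1|\le\min\{8\omega^2,2\omega^3\Delta^2\}$. We show below that
\begin{equation}\label{eq:E23}
E_2+E_3\ge-\min\{3\omega,\ 3\omega^4\Delta^2\}.
\end{equation}
It follows that $E_1+E_2+E_3\ge-9\omega^2\min\{1,\omega^2\Delta^2\}$. By \eqref{eq:clock} and \eqref{eq:r}, the right side of \eqref{eq:slack} is then nonnegative, which proves the claim.

\paragraph{Proof of \eqref{eq:E23}} If $S'=S$, then $E_2=E_3=0$. In general,
\[
E_2=\mathrm{Re}\Big[(2-\ii\omega)\,s^{1-\ii\omega}(s')^{2+\ii\omega}\,(\Gamma(\nu)-1)\Big]+2m^{-a}s\,s'^2\big(\ip{\phi_S}{\phi_{S'}}-1\big).
\]
Using \eqref{eq:Gamma}, $m^{-a}\le\rho$ and $\omega\ge160$, we get
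\begin{equation}\label{eq:E2}
|E_2|\le2\omega\rho\,s\,s'^2,\qquad\left|\frac{\partial E_2}{\partial s'}\right|\le2\omega^2\rho\,s\,s'.
\end{equation}

Suppose that $S'\ne S$ and $\nu\le0$. Then $|S\triangle S'|^{1/4}\ge\max\{1,|\nu|\}^a=m^a\rho$. By \eqref{eq:b}, $\dot s(t)\le1/(\Lambda t_0)$ and \eqref{eq:r},
\[
E_3\ge\frac{c_1\Lambda t_0m^{a/2-1}}{4r}\,\rho\,s\,s'^2\ge2\omega\rho\,s\,s'^2.
\]
So $E_2+E_3\ge0$.

Suppose finally that $\nu\ge1$. This is the case that uses the rotation. By \eqref{eq:b} and \eqref{eq:xi}, $E_3\ge-\rho\,s\,s'^2$. Fix $s$, and consider $\widetilde E(s')=E_2-\rho\,s\,s'^2$ as a function of $s'$. By \eqref{eq:E2}, $|\widetilde E|\le3\omega$ and $|\widetilde E'(s')|\le3\omega^2\rho\,s\,s'$. At $s'=s$, \eqref{eq:Gamma} and $\omega=40/a$ give
\[
\widetilde E(s)\ge s^3\Big(\omega\,\mathrm{Im}\,\Gamma(\nu)-2|1-\Gamma(\nu)|-4m^{-a}-\rho\Big)\ge(8-2-4-1)\rho s^3=\rho s^3.
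\]
Therefore
\[
\widetilde E(s')\ge\rho s\big(s^2-3\omega^2(s+\Delta)\Delta\big)\ge-\rho s\Big(\frac94\omega^4+3\omega^2\Big)\Delta^2\ge-3\omega^4\Delta^2.
\]
Since $E_2+E_3\ge\widetilde E(s')$, this proves \eqref{eq:E23}. \qed

\end{document}
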